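# Undecidability of Algebraic Criteria for Strong Stability of Stationary Solutions of Nonlinear Programs with an Abstract Convex Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.**

A criterion for strong stability in the sense of Kojima is called algebraic when it is expressed through a B-subderivative. We prove that, when the constraint set ranges over closed convex sets, no algorithm decides whether a given B-subderivative guarantees strong stability. This holds in one fixed (large) dimension, for one fixed quadratic objective, and without equality constraints. The inputs are finite, coherently oriented lists of rational matrices, each of which is the B-subderivative of the projector of some strongly stable program. The result persists for convex sets that have a $C^{1,1}$ boundary, satisfy Matsumoto's regular boundary condition, and have a directionally differentiable projector. For lists of the same form, the question becomes decidable if the projector is required to be semismooth. We also prove that it is undecidable whether a finite B-subderivative forces local invertibility of a Lipschitz map, and whether a null set can add a given matrix to a given list of limiting Jacobians of a Euclidean projector.

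**Key words.**

Nonlinear programming, Strong stability, B-subderivative, Coherent orientation, Euclidean projector, Inverse function theorem, Undecidability, Wang tiles

## 1 Introduction.

We consider the program
$$\mathbf{Pro}(f;K)\qquad\text{minimize } f(x)\quad\text{subject to } x\in K,$$
where $f$ is a $C^2$ function and $K\subset\mathbb R^n$ is closed and convex. Let $\rho_K^+$ be the Euclidean projector onto $K$, and put $x^+=\rho_K^+(x)$ and $x^-=x-x^+$. The stationary solutions are the points $\bar x^+$ for which $\bar x$ is a zero of
$$\psi(x)=\nabla f(x^+)+x^-.$$
Such a solution is strongly stable if it persists, locally uniquely and continuously, under small $C^2$ perturbations of $f$.

In the classical theory of Kojima [12] and Robinson [18], stability is read off from finitely many matrices: the elements of the B-subderivative $\partial_B\psi(\bar x)$ must have determinants of one nonzero sign. We call this property coherent orientation. Matsumoto [15] calls conditions on the B-subderivative *algebraic*, and seeks one for a general convex set. He obtains a criterion when the projector is semismooth and $K$ satisfies a regular boundary condition. It rests on the inverse function theorem of Gowda [7] (see also [17]), and it involves the local degree of $\psi$ as well as the determinants. He also asks whether the B-subderivative is blind to null sets, as the generalized Jacobian is [23].

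Much is now known for special sets and for minimizers; see [2], [6], [20]. Ma and Sun [14] proved that the Aubin property and strong regularity coincide for $C^2$-cone reducible sets, and gave a semialgebraic counterexample outside that class. A related piecewise quadratic example appears in [11]. For general Lipschitz maps, Clarke [5] gives a sufficient algebraic condition for invertibility. Kummer [13] gives an exact condition, but it uses strict derivatives, which carry more information than the B-subderivative. For gradient maps, Guerra and Tione [8] proved that coherent orientation forces a constant Morse index.

These results leave open which B-subderivatives guarantee strong stability by themselves. An answer would be the best possible algebraic criterion. We prove that it is not computable. From any finite set of Wang tiles we construct a finite list $\mathcal C$ of rational matrices, of a size independent of the tiles, with the following properties (Theorem 6.4).

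- The list is coherently oriented, and it equals $\partial_B\rho_K^+(\bar x)$ for some strongly stable program.
- If the tiles cannot tile the plane, every convex set with this B-subderivative gives a strongly stable solution.
- If they can, some convex set with exactly this B-subderivative gives an isolated stationary solution that is not strongly stable.

The solutions in our examples are not local minimizers, and we do not try to make the dimension small.

Several tools come from the theory of differential inclusions. We use compensated compactness [22], and Šverák's idea [21] of plane waves whose frequencies add up to zero. The oscillating corrections are in the style of convex integration [16]. Oscillations that refine towards an interface were used by Iwaniec, Verchota and Vogel [10] to join gradients that are not rank-one connected; see also [1].

In section 2,

- we fix the terminology and state the known facts that we use.

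In section 3,

- we encode tilings in a finite set of Hessians of fixed size.

In section 4,

- we define a coherently oriented list, and prove that it forces injectivity when there is no tiling.

In section 5,

- we construct gradient maps having exactly this list as B-subderivative; and
- we deduce the undecidability of local invertibility.

In section 6,

- we pass to convex constraints and prove the main theorem; and
- we treat null sets and semismooth projectors.

## 2 Preliminaries.

We use the following notation.

| | |
|---|---|
| $S(d)$ | the real symmetric $d\times d$ matrices |
| $\lvert x\rvert$, $\lVert A\rVert$ | the Euclidean norm and the operator norm |
| $E_F$ | the set of points where $F$ is differentiable |
| $\sigma_K(x)$ | the normal cone of $K$ at $x$ |
| $C^{1,1}(\mathbb R^d)$ | the functions with globally Lipschitz gradient |
| $\mathrm{ex}(\theta)$ | $\exp(2\pi\sqrt{-1}\,\theta)$ |
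| $\mathrm{avg}$, $\mathbb E$ | an average over a set, and an expectation |

**Definition 2.1.** Let $F$ be Lipschitz near $\bar x$. The B-subderivative $\partial_BF(\bar x)$ is the set of limits of $DF(x_j)$ with $x_j\in E_F$ and $x_j\to\bar x$. Its essential part $\partial_B^eF(\bar x)$ consists of those $A$ for which
$$\{x:\ |x-\bar x|<\epsilon,\ \|DF(x)-A\|<\epsilon\}$$
has positive measure for every $\epsilon>0$. A map between spaces of equal dimension is *Lipschitz invertible around* $\bar x$ if $|F(x)-F(x')|\ge c|x-x'|$ near $\bar x$ for some $c>0$.

By compactness, the essential supremum of $\operatorname{dist}(DF,\partial_B^eF(\bar x))$ over a ball centered at $\bar x$ tends to zero with the radius.

**Definition 2.2.** A stationary solution $\bar x^+$ is *strongly stable* if, for some closed ball $U$ centered at it, every $f'$ close to $f$ in $C^2(U)$ has exactly one stationary solution in $U$, and this solution tends to $\bar x^+$ as $f'\to f$.

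The set $K$ satisfies the *regular boundary condition* [15] if $\ker C\subset\operatorname{span}\sigma_K(x^+)$ for all $x$ and all $C\in\partial_B\rho_K^+(x)$.

**Fact 2.3.** *If $\psi$ is Lipschitz invertible around a zero $\bar x$, then $\bar x^+$ is strongly stable.*

Indeed, $\psi$ has a Lipschitz inverse near $0$ by invariance of domain. Replacing $f$ by $f'$ adds the term $(\nabla f'-\nabla f)\circ\rho_K^+$, which has small Lipschitz norm on $\{x:x^+\in U\}$. The contraction principle gives a zero tending to $\bar x$. Every stationary solution $y\in U$ gives the zero $y-\nabla f'(y)$ near $\bar x$, and the lower Lipschitz bound excludes two such zeros.

A continuous map is $PC^1$ if it is locally a selection from finitely many $C^1$ maps.

**Fact 2.4.** (see [19, Chapter 4]) *A $PC^1$ map $F$ is locally Lipschitz and directionally differentiable. At every $x\in E_F$, the matrix $DF(x)$ is the Jacobian of an essentially active piece, and hence lies in $\partial_B^eF(x)$.*

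**Definition 2.5.** Let $L\subset S(d)$ be a subspace, and let $\mathcal S$ be a finite subset of a translate of $L$.

(i) A quadratic form on $L$ is *null* if it vanishes on the rank-one matrices of $L$.

(ii) A random element $X$ of $\mathcal S$ is *balanced* if $\mathbb E\,q(X-\mathbb EX)=0$ for every null form $q$.

(iii) A map $F:\mathbb R^d\to\mathbb R^d$ is an *$\mathcal S$-limit* if it is the locally uniform limit of uniformly Lipschitz maps $F_j$, defined on balls exhausting $\mathbb R^d$, with $\operatorname{dist}(DF_j,\mathcal S)\to0$ in $L^1_{\rm loc}$.

**Fact 2.6.** (Murat and Tartar; see [22]) *In (iii), let $X_j(x)$ be an element of $\mathcal S$ nearest to $DF_j(x)$. Pass to a subsequence along which the indicator of $\{X_j=S\}$ converges weakly\* for each $S\in\mathcal S$. For almost every $x$, these limits are the probabilities of a balanced random element with mean $DF(x)$.*

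This is the quadratic theorem of compensated compactness. It applies because the $X_j$ are bounded and $\operatorname{curl}X_j\to0$ in $H^{-1}_{\rm loc}$.

A set of Wang tiles consists of tiles $\tau\in\{1,\dots,m\}$ with colors $\tau_\downarrow,\tau_\to,\tau_\uparrow,\tau_\leftarrow\in\{1,\dots,m\}$ on their sides. A tiling assigns a tile to each unit square of the integer grid so that adjacent colors agree.

**Fact 2.7.** (Berger [3]) *No algorithm decides whether a finite set of Wang tiles admits a tiling.*

By repeating tiles, we may assume that $m$ exceeds any fixed constant. We do so without further comment. No implied constant below depends on $m$ or on the tiles.

## 3 Encoding of Tilings by a Finite Set of Hessians.

Fix a set of $m$ tiles, and put $\delta=m^{-7}$ and $\eta=m^{-21}$.

We first represent tilings by functions of two variables. The *grid lines* $s\in\mathbb Z$, $t\in\mathbb Z$ and $s-t\in\mathbb Z$ divide the plane into lower and upper triangles. For a tile $\tau$, define on $[0,1]^2$
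$$P_\tau(s,t)=\begin{cases}\tau_\downarrow(1-s)(s-t)+\tau_\to(s-t)t+m^4\tau(1-s)t&(t\le s),\\ \tau_\leftarrow(1-t)(t-s)+\tau_\uparrow(t-s)s+m^4\tau(1-t)s&(s\le t).\end{cases}$$
On a triangle of a given type, the Hessian is a constant matrix
$$Y_\tau=-m^4\tau M+O(m),\qquad M=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
The *value* of a horizontal or vertical side is its color, and the value of the diagonal is $m^4\tau$. If $v\in\{(1,0),(0,1),(1,1)\}$ is the direction of a side, then $v^TY_\tau v$ is $-2$ times its value.

**Definition 3.1.** For $\vartheta\in\mathbb R^2$, let $\mathcal Y(\vartheta)$ be the set of $Y\in S(2)$ satisfying the following conditions.

(a) $\|Y\|\le m^{13}$.

(b) If no grid line is within $\delta$ of $\vartheta$, then $Y=Y_\tau$ for some tile $\tau$, with the type of the triangle containing $\vartheta$.

(c) If exactly one grid line is within $\delta$ of $\vartheta$, and its direction is $v$, then $|Yv|\le m^6$.

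These sets are nonempty and $\mathbb Z^2$-periodic in $\vartheta$.

**Lemma 3.2.** *(i) If there is a tiling, then there is a smooth $P$, with $P$ and $\nabla P$ bounded, such that $D^2P(p)\in\mathcal Y(\vartheta)$ whenever $|p-\vartheta|\le\delta/2$.*

*(ii) Let $P\in C^{1,1}(\mathbb R^2)$. Suppose that for almost every $p$ there is a finitely valued random pair $(Y,\vartheta)$ with*
$$\mathbb EY=D^2P(p),\qquad\mathbb E\det Y=\det\mathbb EY,$$
$$\operatorname{dist}(Y,\mathcal Y(\vartheta))\le10\eta,\qquad\mathbb E\operatorname{dist}(\vartheta,p+\mathbb Z^2)^2\le C_1\eta^2.$$
*If $m$ is large in terms of $C_1$, then there is a tiling.*

*Proof:* (i): The translates of the $P_\tau$ prescribed by a tiling form a bounded continuous function with Lipschitz constant $O(m^5)$. Its derivative in the direction of a side is continuous across that side. Convolve it with a smooth radial kernel supported in the disc of radius $\delta/2$. The resulting Hessian is $O(m^{12})$ everywhere, it is unchanged in case (b), and it satisfies $|Yv|=O(m^5)$ in case (c).

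(ii): The event $\operatorname{dist}(\vartheta,p+\mathbb Z^2)>\delta$ has probability $O(m^{-28})$, and always $\|Y\|=O(m^{13})$. Let $T$ be the part of a triangle at distance more than $2\delta$ from the grid lines. At almost every $p\in T$ there is therefore a random tile $\tau$ with
$$\mathbb E\|Y-Y_\tau\|^2=O(m^{-2}).\tag{1}$$
Put $G=-m^{-4}M\nabla P$ and $h=\partial_1G_1$. Almost everywhere on $T$,
$$DG=(\mathbb E\tau)I+O(m^{-3}),\qquad\det DG=\mathbb E\tau^2+O(m^{-2}).\tag{2}$$

Let $Q\subset T$ be an axis-parallel square of side $r$, and put $h_Q=\mathrm{avg}_Qh$. Average $G_1$ over the second variable of $Q$, and $G_2$ over the first. This changes $G$ by $O(rm^{-3})$, and both maps are $O(m)$-Lipschitz. The formula $\int_Q\det DG=\oint_{\partial Q}G_1\,dG_2$ then gives
$$\mathrm{avg}_Q\det DG=h_Q^2+O(m^{-2}).$$
On the other hand, $\tau$ is an integer, so (2) gives
$$\operatorname{dist}(h_Q,\mathbb Z)^2\le\mathbb E(\tau-h_Q)^2=\det DG-2h_Qh+h_Q^2+O(m^{-2}).$$
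Averaging over $Q$ shows that $h_Q$ is within $O(1/m)$ of an integer.

The squares in $T$ form a connected family, so this integer $\tau_T$ does not depend on $Q$. Hence $h=\tau_T+O(1/m)$ almost everywhere. By (2), $\mathbb E(\tau-\tau_T)^2=O(m^{-2})$. In particular, $\tau_T$ is a tile. By (1), $\partial_v^2P$ equals $-2$ times the value of the corresponding side of $\tau_T$. The error is $O(1/m)$ for horizontal and vertical sides, and $O(m^2)$ for the diagonal.

Consider a side with direction $v$. Take two segments of length $1/4$ parallel to its middle part, one on each side of it at distance $3\delta$. Between them, $|D^2P\,v|=O(m^6)$ by (b) and (c). The increments of $\partial_vP$ along the two segments thus differ by $O(\delta m^6)=O(1/m)$. It follows that the two adjacent triangles give the side the same value. Across a diagonal this means that the tiles agree. Across the other sides it means that the colors match. ∎

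Lemma 3.2 needs a variable $\vartheta$ that follows the position $p$. We now force such a variable to exist, using a number of dimensions that is independent of $m$.

Let $N$ be a large odd integer. It is a numerical constant, fixed in the proof of Proposition 3.5. Consider the graph with vertex set $V=(\mathbb Z/9)\times\{1,\dots,N\}$ and two kinds of edges:

- *wave edges*, joining $(k,i)$ to $(k+1,j)$ for all $k,i,j$;
- *triangle edges*, joining $(0,i)$, $(3,i)$ and $(6,i)$ to each other for each $i$.

No wave edge belongs to a triangle of the graph. For an edge $e$, let $\ell_e\in\mathbb R^V$ be the difference of the basis vectors of its ends. The matrices $\ell_e\ell_e^T$ are linearly independent. Let $L_0$ be their span, and put
$$\pi_ix=(x_{3,i}-x_{0,i},\ x_{6,i}-x_{0,i}).$$
Every $X\in L_0$ can be written uniquely as
$$X=\sum_ec_e(X)\ell_e\ell_e^T=\sum_{e\ \rm wave}c_e(X)\ell_e\ell_e^T+\sum_i\pi_i^TY_i(X)\pi_i,\qquad Y_i(X)\in S(2).$$
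If $\xi\xi^T\in L_0$, the support of $\xi$ is a clique, so it lies in one wave edge or in one triangle. Consequently,
$$c_ec_{e'}\ \ (e\ne e'\text{ wave edges})\quad\text{and}\quad\det Y_i\quad\text{are null forms on }L_0.\tag{3}$$

Put $\omega_{ij}=\mathrm{ex}(ij/N)$. Since $N$ is odd, $N^{-1/2}(\omega_{ij}^2)$ is unitary. For the wave edge $e$ joining $(k,i)$ to $(k+1,j)$, define
$$w_e(\theta)=\operatorname{Re}\bigl(\omega_{ij}\,\mathrm{ex}(\theta_{k,i}-\theta_{k+1,j})\bigr),\qquad Z_k(X)_{ij}=\frac2N\,\overline{\omega_{ij}}\,c_e(X).$$

**Definition 3.3.** Let $\mathcal G$ be the set of $X\in L_0$, with all $c_e(X)\in\eta\mathbb Z$, for which some $\theta\in(\eta\mathbb Z)^V$ satisfies
$$|c_e(X)-w_e(\theta)|\le10\eta\ \text{ for all wave edges},\qquad\operatorname{dist}(Y_i(X),\mathcal Y(\pi_i\theta))\le10\eta\ \text{ for all }i.$$

The set $\mathcal G$ is finite and nonempty. It is computable from the tiles: only $\theta$ modulo $\mathbb Z^V$ matters, and each test is a statement about real algebraic numbers.

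Fix one such $\theta=\theta(X)$ for each $X\in\mathcal G$, and define unit vectors
$$a_k=N^{-1/2}(\mathrm{ex}(\theta_{k,i}))_i\in\mathbb C^N.$$
The identity $2\bar\omega\operatorname{Re}(\omega\zeta)=\zeta+\bar\omega^2\bar\zeta$, valid for $|\omega|=1$, gives
$$\|Z_k(X)-a_ka_{k+1}^*\|=O(N^{-1/2})\qquad(X\in\mathcal G).\tag{4}$$

A *rounding* of $X\in L_0$ is obtained by replacing each $c_e(X)$ with a multiple of $\eta$ at distance less than $\eta$.

**Lemma 3.4.** *If there is a tiling, then there is a smooth $g$ on $\mathbb R^V$, with $g$ and $\nabla g$ bounded, such that for every $x$ we have $D^2g(x)\in L_0$ and all roundings of $D^2g(x)$ lie in $\mathcal G$.*

*Proof:* With $P$ from Lemma 3.2(i), take
$$g=-(2\pi)^{-2}\sum_{e\ \rm wave}w_e+\sum_iP\circ\pi_i.$$
In Definition 3.3, use a point $\theta\in(\eta\mathbb Z)^V$ nearest to $x$. ∎

The converse is the main step of the paper.

**Proposition 3.5.** *Let $u\in C^{1,1}(\mathbb R^V)$. Suppose that $D^2u(x)$ is, for almost every $x$, the mean of a balanced random element of $\mathcal G$, and that*
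$$\bigl\|Z_0\bigl(\mathrm{avg}_{[-1,1]^V}D^2u\bigr)\bigr\|=\tfrac12.\tag{5}$$
*Then there is a tiling.*

*Proof:* Expectations refer to the random element at the point under consideration. Constants in $O(\cdot)$ are numerical, while those in $O_N(\cdot)$ may depend on $N$. We choose $N$ large first, and $m$ large afterwards.

*Step 1: Structure of $u$.* Let $e=\{p,q\}$ be a wave edge, and let $r$ be another vertex. One of $\partial_p\partial_ru$ and $\partial_q\partial_ru$ vanishes identically, so $\partial_r\partial_p\partial_qu=0$ in distributions. The rows of $D^2u$ sum to zero, so also $(\partial_p+\partial_q)\partial_p\partial_qu=0$. Thus $c_e(D^2u)$ is a bounded function of $x_p-x_q$ alone.

Subtract second primitives of these functions from $u$. The Hessian of the remainder is block diagonal, with one block for each triangle. Hence
$$Y_i(D^2u(x))=D^2P_i(\pi_ix)$$
for some $P_i\in C^{1,1}(\mathbb R^2)$.

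*Step 2: A gap.* Put $\hat Z_k=\mathbb EZ_k$ and $R_k=\mathbb E\,a_ka_k^*$. By (3), distinct entries of $Z_k$ are uncorrelated. So $\mathbb EZ_kZ_k^*-\hat Z_k\hat Z_k^*$ is diagonal, with entries $O(1/N)$, and the same holds for $Z_k^*Z_k$. By (4),
$$R_k=\hat Z_k\hat Z_k^*+O(N^{-1/2})=\hat Z_{k-1}^*\hat Z_{k-1}+O(N^{-1/2}).\tag{6}$$
With $r=\|\hat Z_0\|$, this gives $\|R_k\|=r^2+O(N^{-1/2})$ for all $k$. By (4) and the Cauchy–Schwarz inequality,
$$r\le\|R_0\|^{1/2}\|R_1\|^{1/2}+O(N^{-1/2})\le r^2+O(N^{-1/2}).$$
Also $r\le1+O(N^{-1/2})$. Hence $r$ is within $O(N^{-1/2})$ of $0$ or of $1$.

By Step 1, changing one coordinate of $x$ alters at most one row or column of $\hat Z_0$. This changes $r$ by $O(N^{-1/2})$. By Fubini's theorem, the same alternative holds almost everywhere, and (5) excludes the first one. Therefore
$$\|\hat Z_0\|,\ \|R_k\|=1+O(N^{-1/2})\quad\text{almost everywhere}.\tag{7}$$

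*Step 3: Reference phases on a slice.* A *slice* is a set of points $x_{k,i}=x^\circ_{k,i}+t_k$ with $t\in\mathbb R^9$. For almost every $x^\circ$, all the preceding statements hold for almost every $t$. Fix such a slice, and put $s_k=t_k-t_{k+1}$.

On the slice, $\hat Z_k$ depends only on $s_k$. Since $s_{k-1}$ and $s_k$ vary independently, (6) shows that $R_k$ is constant up to $O(N^{-1/2})$. Moreover,
$$\mathbb E\,a_k^*R_ka_k=\operatorname{tr}R_k^2\ge1-O(N^{-1/2}).$$
We can therefore fix one value $b_k$ of $a_k$ such that $\mathbb E|b_k^*a_k|^2\ge1-O(N^{-1/2})$ almost everywhere on the slice.

Define unimodular numbers
$$\gamma_{k,i}=a_{k,i}/b_{k,i},\qquad\zeta^k_{ij}=\gamma_{k,i}\overline{\gamma_{k+1,j}},\qquad\omega^k_{ij}=N\omega_{ij}b_{k,i}\overline{b_{k+1,j}}.$$
For the wave edge $e$ joining $(k,i)$ to $(k+1,j)$, put $W^k_{ij}=2\overline{\omega^k_{ij}}\,c_e$ and $\Omega^k_{ij}=(\overline{\omega^k_{ij}})^2$. Then
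$$W^k_{ij}=\zeta^k_{ij}+\Omega^k_{ij}\overline{\zeta^k_{ij}}+O(\eta).\tag{8}$$

The matrix $N^{-1/2}\Omega^k$ is unitary. So the squared moduli of the row means of $\Omega^k$ sum to $1$, as do those of its column means. Delete every index for which one of these means, for some $k$, exceeds $N^{-1/4}$ in modulus. At most $18\sqrt N$ indices are deleted. Let $\mathcal I$ be the set of remaining indices.

From now on we restrict $\gamma_k$ to $\mathcal I$, and $\zeta^k,W^k,\Omega^k$ to $\mathcal I\times\mathcal I$. The row and column means of $\Omega^k$ are then $O(N^{-1/4})$, and $\|\Omega^k\|\le\sqrt N$. We write $|\cdot|_2$ for the root mean square of the entries of a vector or matrix.

Call $X\in\mathcal G$ *near* if every $\gamma_k$ is within $N^{-1/8}$, in $|\cdot|_2$, of a unimodular constant. By the choice of $b_k$ and Markov's inequality, the random element is near with probability $1-O(N^{-1/4})$.

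*Step 4: Concentration to precision $\eta$.* Fix $k$ and omit it, writing $\gamma=\gamma_k$ and $\gamma'=\gamma_{k+1}$. For a matrix $\Delta$, let $\mathcal M\Delta$ be the pair of vectors of its row means and column means. Let $|\mathcal M\Delta|_2$ be the sum of their norms. We claim that, for every $X\in\mathcal G$ and every near $\tilde X\in\mathcal G$,
$$|\zeta-\tilde\zeta|_2\le O(1)\bigl(|\mathcal M(W-\tilde W)|_2+\eta\bigr).\tag{9}$$

Put $\Delta=\zeta-\tilde\zeta$. Let $\alpha_i$, $\beta_j$ and $\mu$ be the row means, column means and total mean of $\zeta$. Since $\zeta$ has rank one, $\mu\zeta_{ij}=\alpha_i\beta_j$. Hence
$$\tilde\mu\Delta_{ij}=(\tilde\mu-\mu)\zeta_{ij}+\alpha_i\beta_j-\tilde\alpha_i\tilde\beta_j.$$
As $|\tilde\mu|\ge1/2$, we obtain $|\Delta|_2\le4|\mathcal M\Delta|_2$.

Multiplying $\gamma$ and $\gamma'$ by a common unimodular constant does not change $\zeta$. Choose the constant so that $\gamma'_j=\tilde\gamma'_j$ at a column $j$ of $\Delta$ of least norm. Then $|\gamma-\tilde\gamma|_2\le|\Delta|_2$ and $|\gamma'-\tilde\gamma'|_2\le2|\Delta|_2$. The $i$-th row mean of $(\Omega_{ij}\overline{\Delta_{ij}})$ is
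$$\overline{(\gamma_i-\tilde\gamma_i)}\ \mathrm{avg}_j\,\Omega_{ij}\tilde\gamma'_j+\overline{\gamma_i}\ \mathrm{avg}_j\,\Omega_{ij}(\gamma'_j-\tilde\gamma'_j).$$
The first average is $O(N^{-1/8})$ for every $i$, because $\tilde X$ is near. The vector of second averages has norm $O(N^{-1/2})|\Delta|_2$. Columns are treated in the same way. For large $N$, these estimates and (8) prove (9).

Put $\hat W=\mathbb EW$. Among the near elements, let $\tilde X$ minimize $|\mathcal M(\tilde W-\hat W)|_2$, with ties broken by a fixed order. It is a measurable function of $s_k$ alone. Put
$$D=\mathbb E|\zeta-\tilde\zeta|_2^2,\qquad D'=\mathbb E|\mathcal M(W-\hat W)|_2^2.$$
The random element is near with probability at least $1/2$, so $|\mathcal M(\tilde W-\hat W)|_2^2\le2D'$. Thus (9) gives $D=O(D'+\eta^2)$.

Each row or column mean is an average of $|\mathcal I|$ uncorrelated variables. Together with (8), this gives
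$$D'\le O(1/N)\,\mathbb E|W-\hat W|_2^2\le O(1/N)\,\mathbb E|W-\tilde W|_2^2\le O(1/N)(D+\eta^2).$$
For large $N$ we conclude that $D=O(\eta^2)$. In particular, for each $i\in\mathcal I$ there are measurable unimodular functions $z_{k,i}$ with
$$\mathbb E|\zeta^k_{ii}-z_{k,i}(s_k)|^2=O_N(\eta^2).\tag{10}$$

*Step 5: The phases are linear.* Fix $i\in\mathcal I$ and write $z_k=z_{k,i}$. Since $\prod_k\zeta^k_{ii}=1$, we have
$$\prod_kz_k(s_k)=1+O_N(\eta)\quad\text{almost everywhere on }\textstyle\sum_ks_k=0.$$
For $h\in\mathbb R$, add $h$ to one variable and subtract it from another. This shows that the nine functions $s\mapsto z_k(s+h)\overline{z_k(s)}$ are almost everywhere within $O_N(\eta)$ of one unimodular number $\chi(h)$. We take $\chi(h)$ to be the normalization of $\int_0^1z_0(s+h)\overline{z_0(s)}\,ds$. Then $\chi$ is continuous, $\chi(0)=1$, and $\chi(h+h')=\chi(h)\chi(h')+O_N(\eta)$.

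Write $\chi=\mathrm{ex}(\beta)$, with $\beta$ continuous and $\beta(0)=0$. By connectedness,
$$\beta(h+h')-\beta(h)-\beta(h')=O_N(\eta).$$
As in Hyers [9], $2^{-j}\beta(2^jh)$ converges uniformly to a linear function $\xi_ih$, which is within $O_N(\eta)$ of $\beta$. By Fubini's theorem, there are unimodular constants $z^\circ_{k,i}$ with
$$z_{k,i}(s)=z^\circ_{k,i}\,\mathrm{ex}(\xi_is)+O_N(\eta)\quad\text{for almost every }s.\tag{11}$$

*Step 6: Some frequency is nonzero.* By (4), (10) and the definition of near elements,
$$\hat Z_0=\bigl(\mathrm{avg}_{i\in\mathcal I}\,z_{0,i}(s_0)\bigr)b_0b_1^*+O(N^{-1/8}).$$
Suppose that on almost every slice all the $\xi_i$ vanish. Then $\hat Z_0$ is constant on each such slice, up to $O(N^{-1/8})$.

For this constant we may take the limit of the averages of $\hat Z_0$ over $0\le s_0\le T$, along a fixed sequence $T\to\infty$ for which the averages converge. The limit does not depend on the slice, because changing the slice only translates the bounded functions of one variable that form the entries. Thus $\hat Z_0$ is almost everywhere within $O(N^{-1/8})$ of a single matrix. For large $N$, this contradicts (5) and (7). We now fix $N$.

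Choose a slice and an index $i$ with $\xi_i\ne0$. By (10) and (11), there is $p^\circ\in\mathbb R^2$ such that, almost everywhere on the slice,
$$\mathbb E\operatorname{dist}(\pi_i\theta,\ p^\circ+\xi_i\pi_ix+\mathbb Z^2)^2=O_N(\eta^2).$$
By Step 1 and (3), Lemma 3.2(ii) applies to $P(p)=\xi_i^2P_i((p-p^\circ)/\xi_i)$, with $Y=Y_i$ and $\vartheta=\pi_i\theta$. ∎

## 4 A Coherently Oriented List and Its Rigidity.

Put $d=9N+8$, and write points of $\mathbb R^d$ as $p=(w,x,y)\in\mathbb R^2\times\mathbb R^V\times\mathbb R^6$.

Let $\lambda_0=(1,0)^T$, $\lambda_1=(0,1)^T$ and $\lambda_2=(-1,-1)^T$. Every $A\in S(2)$ has the form $\sum_j\alpha_j\lambda_j\lambda_j^T$, and
$$\det A=\alpha_0\alpha_1+\alpha_1\alpha_2+\alpha_2\alpha_0.$$
The six nonconstant sign vectors $\alpha\in\{\pm1\}^3$ give matrices of determinant $-1$. Number them cyclically as $A_1,\dots,A_6$, so that neighbors differ in one sign. We say that $A_k$ is *on* if $\alpha_0=1$, and *off* if $\alpha_0=-1$.

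By Whitney's covering lemma, there is an integer $J=J(d)$ with the following property. Every open $\Omega\subsetneq\mathbb R^d$ is covered by open balls $B_j$ whose closed dilates $5B_j$ lie in $\Omega$, are locally finite in $\Omega$, and overlap at most $J$ times.

Let $\mathcal B$ be the set of $X\in L_0$ with $c_e(X)\in\eta\mathbb Z$ and $|c_e(X)|\le m^{14}$ for all $e$. It contains $\mathcal G$ and $0$. With $\kappa=m^{-15}$, put
$$[A,X,\mu]=\operatorname{diag}\bigl(A,\ I+\kappa X,\ I+\kappa\operatorname{diag}\mu\bigr)\qquad(A\in S(2),\ X\in L_0,\ \mu\in\mathbb R^6).$$

**Definition 4.1.** Let $e_1,\dots,e_6$ be the standard basis of $\mathbb R^6$. Put $\mathcal S=\mathcal S_0\cup\mathcal S_1\cup\dots\cup\mathcal S_6$, where
$$\begin{aligned}\mathcal S_0&=\{[A,X,0]:A\text{ on},\ X\in\mathcal G\}\cup\{[A,0,0]:A\text{ off}\},\\ \mathcal S_k&=\{[A,X,je_k]:A\in\{A_k,A_{k+1}\},\ X\in\mathcal B,\ j=1,\dots,J\}\qquad(1\le k\le6).\end{aligned}$$

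The last two blocks are within $1/2$ of the identity. So $\mathcal S$ is a computable finite set of rational symmetric matrices, each with norm at most $3$ and negative determinant.

Any two elements of $\mathcal S$ are joined by a chain in $\mathcal S$ with rank-one steps. This is clear within each $\mathcal S_k$ for $k\ge1$, and $[A_k,X,0]\in\mathcal S_0$ is one step away from both $\mathcal S_k$ and $\mathcal S_{k-1}$.

We apply Fact 2.6 with the space $L$ of block diagonal matrices whose blocks lie in $S(2)$, in $L_0$, and in the diagonal matrices. A rank-one element of $L$ has only one nonzero block. For a balanced random element it follows that

- different blocks are uncorrelated;
- $\mathbb E\det A=\det\mathbb EA$; and
- $X$ is balanced with respect to $L_0$.

The Jacobian of an $\mathcal S$-limit $F$ is block diagonal, so it has the form
$$DF=[\hat A(w),\hat X(x),\hat\mu(y)],$$
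where $\hat A$ and $\hat X$ are Hessians. Let $\hat\alpha_j$ be the coordinates of $\hat A$. On $\mathcal S_0$ we have $(1-\alpha_0)X=0$. Therefore
$$\hat\mu\equiv0\quad\Longrightarrow\quad(1-\hat\alpha_0(w))\,\hat X(x)=0\ \text{ almost everywhere}.\tag{12}$$

**Lemma 4.2.** *Suppose that an $\mathcal S$-limit has $\hat\mu\equiv0$, $\hat X\equiv0$, and $\hat\alpha_0>-1$ on a set of positive measure. Then there is a tiling.*

*Proof:* Let $F_j$ be as in Fact 2.6. Since $\hat\mu\equiv0$, we have $\operatorname{dist}(DF_j,\mathcal S_0)\to0$ in $L^1_{\rm loc}$. In some fixed cube, the points where the nearest element of $\mathcal S$ is an on element of $\mathcal S_0$ have measure bounded away from zero.

Let $Q_r(p)$ be the cube with center $p$ and half-side $r$. By the Hardy–Littlewood maximal inequality, we can choose among those points a Lebesgue point $p_j$ of $DF_j$ with
$$\sup_{0<r\le1}\ \mathrm{avg}_{Q_r(p_j)}\operatorname{dist}(DF_j,\mathcal S_0)\to0.\tag{13}$$

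Extend $[A,X,\mu]\mapsto Z_0(X)$ to an affine map $\mathcal Z$ on all $d\times d$ matrices, and put
$$\phi_j(r)=\|\mathcal Z(\mathrm{avg}_{Q_r(p_j)}DF_j)\|.$$
This function is continuous. By (4) and (13), $\phi_j(0+)>3/4$ for large $j$. For each fixed $r$ we have $\phi_j(r)\to0$, because $\hat X\equiv0$ and $F_j$ converges locally uniformly. Hence $\phi_j(r_j)=1/2$ for some $r_j\to0$.

By (13), a subsequence of the maps
$$p\mapsto\bigl(F_j(p_j+r_jp)-F_j(p_j)\bigr)/r_j$$
converges to an $\mathcal S_0$-limit. Its Hessian block $\hat X$ satisfies (5), and so is not identically zero. By (12), this limit has $\hat\alpha_0\equiv1$. Its random block $X$ therefore takes values in $\mathcal G$, and Proposition 3.5 applies. ∎

**Proposition 4.3.** *If there is no tiling, then every $\mathcal S$-limit is injective.*

*Proof:* It suffices to show that $\hat A$ takes its values in one segment $[A_k,A_{k+1}]$. In that case $DF$ takes values in a compact convex set of nonsingular matrices, and the mean value theorem gives injectivity.

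Suppose first that $\hat\mu_k>0$ on a set of positive measure. The segment $[A_k,A_{k+1}]$ is an edge of the cube $|\alpha_j|\le1$. Let $l$ be an affine function that is nonnegative on the cube and vanishes there exactly on this edge. On $\mathcal S$ we have $\mu_k\,l(A)=0$. Hence $\hat\mu_k(y)\,l(\hat A(w))=0$ almost everywhere, and the assertion follows.

Now let $\hat\mu\equiv0$. By (12) and Lemma 4.2, either $\hat\alpha_0\equiv1$ or $\hat\alpha_0\equiv-1$. The rest of the argument is symmetric under $A\mapsto-A$, so take the first case.

Then $\hat\alpha_1\lambda_1\lambda_1^T+\hat\alpha_2\lambda_2\lambda_2^T$ is a Hessian. So $\hat\alpha_1$ depends only on $\langle\lambda_1,w\rangle$, and $\hat\alpha_2$ only on $\langle\lambda_2,w\rangle$. The identity $\det\hat A=-1$ reads
$$(1+\hat\alpha_1)(1+\hat\alpha_2)=0.$$
Hence $\hat\alpha_1\equiv-1$ or $\hat\alpha_2\equiv-1$. In both cases $\hat A$ lies in one of the six segments. ∎

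## 5 Construction of Gradient Maps with a Prescribed B-subderivative.

The B-subderivative takes every point of differentiability into account, so control of the Jacobian almost everywhere is not enough. We therefore use locally finite sums of functions with $PC^1$ gradients, to which Fact 2.4 applies. The first two lemmas supply the summands.

**Lemma 5.1.** *Let $c\in C_c^\infty(\mathbb R^d)$, $\ell\ne0$ and $h,\epsilon>0$. There is a function $\varphi$ with $PC^1$ gradient, supported in $\operatorname{supp}c$, such that $|\nabla\varphi|\le\epsilon$ and*
$$\|D^2\varphi-(c'-c)\ell\ell^T\|\le\epsilon\quad\text{almost everywhere},$$
*where $c'$ takes values in $h\mathbb Z$ and $|c'-c|<h$.*

*Proof:* By scaling, let $h=1$. Let $\Phi$ be a $1$-periodic, $C^1$, piecewise cubic function with $\Phi''(s)=s-\lfloor s\rfloor-1/2$. With $s=\langle\ell,p\rangle/r$, put
$$\varphi(p)=r^2\bigl(\Phi(s)-\Phi(s+c(p))\bigr).$$
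As $r\to0$, we have $\nabla\varphi=O(r)$ and
$$D^2\varphi=(\lfloor s+c\rfloor-\lfloor s\rfloor-c)\,\ell\ell^T+O(r).$$
Take $c'=\lfloor s+c\rfloor-\lfloor s\rfloor$. ∎

**Lemma 5.2.** *Let $B$ be an open ball, $\ell\ne0$ and $\epsilon>0$. There are an open set $U$ with $B\subset U\subset3B$ and a function $\varphi$ with $PC^1$ gradient, supported in $5B$, such that $|\nabla\varphi|\le\epsilon$ and*
$$\|D^2\varphi-b\,\ell\ell^T\|\le\epsilon\quad\text{almost everywhere}.$$
*Here $b$ takes the values $0$ and $1$, vanishes outside $5B$, and equals $1$ on a neighborhood of $\partial U$.*

*Proof:* By scaling, let $B$ be the unit ball. Take a smooth $\beta:\mathbb R\to[0,1]$ that equals $1$ near $0$ and has very short support. Put
$$b_0(s,p)=\beta(|p|-2-\sin2\pi s).$$
The mean of $b_0$ over $s$ is as small as we wish, uniformly in $p$. Let $\Psi(s,p)$ be periodic in $s$, with mean zero, and such that $\partial_s^2\Psi$ equals $b_0$ minus its mean.

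With $s=\langle\ell,p\rangle/r$ and $r$ small, the function $r^2\Psi(s,p)$ has a small gradient, and its Hessian is close to $b_0(s,p)\ell\ell^T$. The coefficient $b_0(s,p)$ equals $1$ near the boundary of
$$U=\{p:|p|<2+\sin(2\pi\langle\ell,p\rangle/r)\}.$$
Finally, round this coefficient by Lemma 5.1 with $h=1$. ∎

Let $\Omega$ be an open set with $0\notin\Omega$, and put
$$\epsilon_\Omega(p)=\min\{1,\operatorname{dist}(p,\mathbb R^d\setminus\Omega)^2\}.$$
For $S\in S(d)$, a function $\varphi\in C^{1,1}(\mathbb R^d)$ is a *correction of $S$ in $\Omega$* if

- $\varphi$ vanishes outside $\Omega$, and $|\nabla\varphi|\le\epsilon_\Omega$;
- $\nabla\varphi$ is $PC^1$ in $\Omega$; and
- $\operatorname{dist}(S+D^2\varphi,\mathcal S)\le\epsilon_\Omega$ almost everywhere in $\Omega$.

By Fact 2.4, the last inequality then holds at every point of $\Omega\cap E_{\nabla\varphi}$.

If $A$ is on, then $[A,0,0]\notin\mathcal S$, because $0\notin\mathcal G$ by (4). A tiling allows us to correct this matrix nevertheless.

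**Proposition 5.3.** *If there is a tiling and $A_k$ is on, then $[A_k,0,0]$ has a correction in every open set $\Omega$ with $0\notin\Omega$.*

*Proof:* Take a Whitney cover $(B_j)$ of $\Omega$. Apply Lemma 5.2 to each $B_j$, with $\ell$ the unit vector of the coordinate $y_k$, to obtain $U_j$, $b_j$ and $\varphi_j$. The sum $b=\sum_jb_j$ takes values in $\{0,\dots,J\}$. It is positive on an open set $\mathcal O$ containing all the boundaries $\partial U_j$.

The open sets $U_j'=U_j\setminus\bigcup_{i<j}\overline{U_i}$ are disjoint and cover $\Omega\setminus\mathcal O$. Their boundaries lie in $\mathcal O$. Choose $\chi_j\in C_c^\infty(U_j')$, with values in $[0,1]$, equal to $1$ on the compact set $U_j'\setminus\mathcal O$.

Let $g$ be as in Lemma 3.4. For small $r_j$, the function $r_j^2\chi_j(p)g(x/r_j)$ has a small gradient. Its Hessian is close to $\chi_j(p)D^2g(x/r_j)$, placed in the $x$-block. Round each coefficient $c_e$ of this matrix by Lemma 5.1 with $h=\eta$, and call the resulting function $g_j$.

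The rounded matrices define a map $X:\Omega\to\mathcal B$, with $X(p)\in\mathcal G$ for $p\notin\mathcal O$. Thus $[A_k,X(p),b(p)e_k]$ lies in $\mathcal S_k$ where $b>0$, and in $\mathcal S_0$ where $b=0$.

Choose the parameters so that the gradient and the Hessian error of $\varphi_j+g_j$ are at most $2^{-j}\inf_{5B_j}\epsilon_\Omega$. Put
$$\varphi=\kappa\sum_j(\varphi_j+g_j).$$
The partial sums have uniformly bounded Hessians and converge in $C^1_{\rm loc}$. The sum is locally finite in $\Omega$. Hence $\varphi$ is a correction. ∎

The next lemma does not require a tiling.

**Lemma 5.4.** *Let $S_*\in\mathcal S$, and let $\Omega$ be open with $0\in\partial\Omega$. There is a correction $\varphi_*$ of $S_*$ in $\Omega$ such that $F(p)=S_*p+\nabla\varphi_*(p)$ is $PC^1$ off $0$, is Lipschitz invertible around $0$, and satisfies $\partial_BF(0)=\mathcal S$.*

*Proof:* The determinant is affine on rank-one segments, so it is negative on those with ends in $\mathcal S$. Choose $c_0>0$ such that $|Tp|\ge c_0|p|$ for all $p$ and every matrix $T$ within $c_0$ of such a segment.

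We first describe one step. Suppose that a gradient map $F$ satisfies $|F(p)-F(p')|\ge c|p-p'|$ everywhere, with $c\le c_0$. Suppose also that, on a ball $D$, its Jacobian is within $\epsilon<c_0$ of some $S\in\mathcal S$. Let $S'=S\pm\ell\ell^T\in\mathcal S$. Add $\pm\nabla\varphi$ from Lemma 5.2, with $5B\subset\frac12D$.

Up to an arbitrarily small additional error, the new Jacobian on $D$ is within $\epsilon$ of $\{S,S'\}$, and it is within $\epsilon$ of $S'$ on some smaller ball. For $p,p'\in D$, the lower Lipschitz bound $c_0$ holds by the mean value theorem. For $p\in\frac12D$ and $p'\notin D$, the change in $F(p)-F(p')$ is arbitrarily small relative to $|p-p'|$. For two points outside $\frac12D$, nothing changes. So $c$ decreases by as little as we wish.

Fix a chain in $\mathcal S$ with rank-one steps that starts at $S_*$ and visits every element. Take disjoint closed balls in $\Omega$ converging to $0$. Starting from $p\mapsto S_*p$, follow the whole chain inside each ball, performing each step in the smaller ball produced by the preceding one. Keep the total errors below $\epsilon_\Omega$ and $c_0$, and the total loss in $c$ below $c_0/2$.

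The resulting map is $PC^1$ off $0$, and it has derivative $S_*$ at $0$. Its limiting Jacobians at $0$ are exactly the elements of $\mathcal S$. ∎

**Theorem 5.5.** *The list $\mathcal S$ has the following properties.*

*(i) There is a function $u_1$ with $\partial_B\nabla u_1(0)=\mathcal S$ whose gradient is Lipschitz invertible around $0$.*

*(ii) If there is no tiling, then every Lipschitz map $F$ with $\partial_BF(0)\subset\mathcal S$ is Lipschitz invertible around $0$.*

*(iii) If there is a tiling, then there is a function $u_2$ with $\partial_B\nabla u_2(0)=\mathcal S$ such that $0$ is an isolated zero of $\nabla u_2$, but $\nabla u_2$ is injective in no neighborhood of $0$.*

*Both functions lie in $C^{1,1}(\mathbb R^d)$, vanish at $0$ together with their gradients, satisfy $\|D^2u_i\|\le4$, and have directionally differentiable gradients.*

*Consequently, no algorithm decides whether a finite coherently oriented set of rational symmetric $d\times d$ matrices forces local injectivity of the Lipschitz maps having it as B-subderivative.*

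*Proof:* Put
$$u_0(p)=\tfrac12\sum_{j=0}^2\langle\lambda_j,w\rangle\,|\langle\lambda_j,w\rangle|+\tfrac12|x|^2+\tfrac12|y|^2.$$
Let $H$ be the union of the three hyperplanes $\langle\lambda_j,w\rangle=0$. Its complement consists of six open cones $\Omega_k$, on which $D^2u_0=[A_k,0,0]$. Choose an off matrix $A_k$, and let $\varphi_*$ be given by Lemma 5.4 for $S_*=[A_k,0,0]$ and $\Omega_k$.

(i): Take $u_1=\frac12\langle S_*p,p\rangle+\varphi_*$.

(ii): Otherwise there are $p_j\ne p_j'$ tending to $0$ with $|F(p_j')-F(p_j)|=o(r_j)$, where $r_j=|p_j'-p_j|$. A subsequence of $(F(p_j+r_jp)-F(p_j))/r_j$ converges to an $\mathcal S$-limit that vanishes at $0$ and at a unit vector. This contradicts Proposition 4.3.

(iii): For each of the three on matrices $A_k$, take a correction of $[A_k,0,0]$ in $\Omega_k$ from Proposition 5.3. Let $u_2$ be the sum of $u_0$, $\varphi_*$ and these three corrections. Then
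$$|\nabla u_2(p)-\nabla u_0(p)|\le\operatorname{dist}(p,H)^2.$$
At each point of $H$, the two gradients therefore have the same directional derivative, and it is not linear. So $H$ contains no point of $E_{\nabla u_2}$. Off $H$, the gradient is $PC^1$, and each of its Jacobians is within $\min\{1,|p|^2\}$ of $\mathcal S$. Because of $\varphi_*$, we obtain $\partial_B\nabla u_2(0)=\mathcal S$.

The map
$$\nabla u_0(p)=\Bigl(\sum_j|\langle\lambda_j,w\rangle|\lambda_j,\ x,\ y\Bigr)$$
is positively homogeneous and vanishes only at $0$. Hence $0$ is an isolated zero of $\nabla u_2$. Finally, the points with $w=(0,\pm a)$, $x=0$ and $y=0$ lie in $H$, and $\nabla u_2$ takes the same value at both.

The last assertion follows from Fact 2.7. ∎

## 6 Undecidability of Algebraic Criteria for $\mathbf{Pro}(f;K)$.

Put $n=d+1$. For the rest of the paper, fix
$$f(p,h)=h-2|p|^2\quad\bigl((p,h)\in\mathbb R^d\times\mathbb R\bigr),\qquad\bar x=(0,-1).$$
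For $S\in S(d)$ with $\|S\|\le4$, put
$$C(S)=\operatorname{diag}\bigl((S+5I)^{-1},\,0\bigr).$$
If $x=(q,t)$ and $x^+=(p,h)$, then
$$\psi(x)=(q-5p,\ 1+t-h).\tag{14}$$
So $\partial_B\psi(\bar x)$ and $\partial_B\rho_K^+(\bar x)$ determine each other. The Jacobian of $\psi$ corresponding to $C(S)$ is $\operatorname{diag}(S(S+5I)^{-1},1)$, and its determinant has the sign of $\det S$.

**Definition 6.1.** Let $\mathcal K$ be the class of closed convex sets $K\subset\mathbb R^n$ with $\rho_K^+(\bar x)=0$. These are the sets for which $0$ is a stationary solution of $\mathbf{Pro}(f;K)$.

Let $\mathcal K_{\rm reg}\subset\mathcal K$ consist of the sets that have a $C^{1,1}$ boundary, satisfy the regular boundary condition, and have an everywhere directionally differentiable projector.

A list $\mathcal C\subset S(n)$ *guarantees strong stability* in a subclass of $\mathcal K$ if $0$ is strongly stable for every $K$ in that subclass with $\partial_B\rho_K^+(\bar x)\subset\mathcal C$.

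**Lemma 6.2.** *Let $u\in C^{1,1}(\mathbb R^d)$ satisfy $u(0)=0$, $\nabla u(0)=0$ and $\|D^2u\|\le4$, and let $\nabla u$ be directionally differentiable. Let $K=K_u$ be the epigraph of $U(p)=u(p)+2|p|^2$.*

*(i) $K\in\mathcal K_{\rm reg}$ and $\partial_B\rho_K^+(\bar x)=C(\partial_B\nabla u(0))$. The same formula holds for $\partial_B^e$.*

*(ii) If $\nabla u$ is Lipschitz invertible around $0$, then $0$ is strongly stable.*

*(iii) The stationary solutions for the objective $f-\langle v,p\rangle$ are the points $(p,U(p))$ with $\nabla u(p)=v$. In particular, $0$ is not strongly stable if $\nabla u$ is injective in no neighborhood of $0$.*

*Proof:* (i): The function $U$ is convex. The map
$$\Psi(p,a)=(p+a\nabla U(p),\ U(p)-a)$$
is a bijection from $\mathbb R^d\times(0,\infty)$ onto the complement of $K$. It satisfies $\rho_K^+(\Psi(p,a))=(p,U(p))$ and $\Psi(0,1)=\bar x$. Both $\Psi$ and its inverse are locally Lipschitz.

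Since $U$ is $C^1$, the projector is differentiable at $\Psi(p,a)$ exactly when $\Psi^{-1}$ is. This happens exactly when $\Psi$ is differentiable at $(p,a)$, that is, when $p\in E_{\nabla u}$. The same equivalences hold for directional differentiability. At points of $K$, every projector is directionally differentiable [24]. We have
$$D\Psi=\begin{pmatrix}I+aD^2U&\nabla U\\ \nabla U^T&-1\end{pmatrix}.$$
Letting $(p,a)\to(0,1)$ gives the formula for $\partial_B$. It also gives the formula for $\partial_B^e$, because $\Psi$ and $\Psi^{-1}$ preserve null sets.

Outside $K$, the kernel of $D\rho_K^+$ is the normal line. The formula for $D\Psi$ shows that each tangent vector $\tau$ is the image under $D\rho_K^+$ of a vector of norm at most $(1+8a)|\tau|$. Both properties pass to limits. In the interior of $K$ we have $D\rho_K^+=I$. This proves the regular boundary condition.

(ii): By (14),
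$$\psi(\Psi(p,a))=\bigl(\nabla u(p)+(a-1)\nabla U(p),\ 1-a\bigr).$$
The term $(a-1)\nabla U(p)$ has an arbitrarily small Lipschitz constant near $(0,1)$. Hence Fact 2.3 applies.

(iii): The negative gradient of the objective is $(4p+v,-1)$. It is nonzero, and it is normal to $K$ at $(p,U(p))$ exactly when $\nabla U(p)=4p+v$. ∎

In the opposite direction we must treat every convex set, and not only epigraphs.

**Lemma 6.3.** *Let $\mathcal T\subset S(d)$ be a finite set of matrices of norm at most $3$, and let $K\in\mathcal K$ satisfy $\partial_B^e\rho_K^+(\bar x)\subset C(\mathcal T)$. If $x_j\to\bar x$ and $r_j\downarrow0$, then a subsequence of*
$$\rho_j(x)=\bigl(\rho_K^+(x_j+r_jx)-\rho_K^+(x_j)\bigr)/r_j$$
*converges locally uniformly to a map $(q,t)\mapsto(G(q),0)$. Here $G$ is a bi-Lipschitz bijection of $\mathbb R^d$, and $F=G^{-1}-5\,\mathrm{id}$ is a $\mathcal T$-limit. The corresponding rescalings of $\psi$ converge to $(q,t)\mapsto(F(G(q)),t)$.*

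*Proof:* The $\rho_j$ are $1$-Lipschitz, and $\operatorname{dist}(D\rho_j,C(\mathcal T))\to0$ essentially uniformly on balls exhausting $\mathbb R^n$. Any limit has its Jacobian in $\operatorname{conv}C(\mathcal T)$, and so has the stated form.

By Fubini's theorem, choose $t_j\to0$ such that the estimate for $D\rho_j$ holds almost everywhere on the hyperplane $t=t_j$. Let $G_j(q)$ consist of the first $d$ components of $\rho_j(q,t_j)$.

For $S\in\mathcal T$, the eigenvalues of $(S+5I)^{-1}$ are at least $1/8$. So on balls exhausting $\mathbb R^d$, the maps $G_j$ are strongly monotone with constant $1/10$. They are therefore uniformly bi-Lipschitz, and their images contain balls exhausting $\mathbb R^d$. The maps $G_j^{-1}-5\,\mathrm{id}$ converge to $F$, and their Jacobians approach $\mathcal T$. The last assertion follows from (14). ∎

We can now state the main result.

**Theorem 6.4.** *There is an algorithm that transforms any finite set of Wang tiles into a finite list $\mathcal C$ of rational symmetric $n\times n$ matrices with the following properties.*

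*(i) All the corresponding Jacobians of $\psi$ have negative determinant.*

*(ii) There is $K_1\in\mathcal K_{\rm reg}$ with $\partial_B\rho_{K_1}^+(\bar x)=\mathcal C$ for which $0$ is strongly stable.*

*(iii) If there is no tiling, then $0$ is strongly stable for every $K\in\mathcal K$ with $\partial_B\rho_K^+(\bar x)\subset\mathcal C$.*

*(iv) If there is a tiling, then there is $K_2\in\mathcal K_{\rm reg}$ with $\partial_B\rho_{K_2}^+(\bar x)=\mathcal C$ for which $0$ is a locally isolated stationary solution that is not strongly stable.*

*Consequently, for every class between $\mathcal K_{\rm reg}$ and $\mathcal K$, it is undecidable whether a finite rational list guarantees strong stability. The same is true if the inclusion in Definition 6.1 is replaced by equality.*

*Proof:* Take $\mathcal C=C(\mathcal S)$. Part (i) follows from (14). Parts (ii) and (iv) follow from Theorem 5.5 and Lemma 6.2, with $K_i=K_{u_i}$.

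For (iii), suppose that $\psi$ is not Lipschitz invertible around $\bar x$. Then there are $x_j\ne x_j'$ tending to $\bar x$ with $|\psi(x_j')-\psi(x_j)|=o(r_j)$, where $r_j=|x_j'-x_j|$. A limit of the rescalings of $\psi$ in Lemma 6.3 vanishes at $0$ and at a unit vector. By Proposition 4.3, however, this limit is injective. Hence $\psi$ is Lipschitz invertible, and Fact 2.3 applies.

The last assertions follow from Fact 2.7. ∎

**Remark 6.5.** The first-order theory of the real field is decidable. So the lists that guarantee strong stability cannot be described by any effectively given family of first-order conditions on their entries. This excludes all finite tests built from minors, eigenvalues, convex combinations and linear matrix inequalities. Moreover, (ii) and (iv) give two programs with the same objective and the same B-subderivative, of which exactly one is strongly stable. Criteria that use additional information, such as the degree or strict derivatives, are not affected.

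We turn to null sets. The B-subderivative is not blind to them. For instance, a zigzag function with slopes $\pm1$, lying between $-t^2$ and $t^2$, has derivative $0$ at the origin. The next theorem shows that this also happens for Euclidean projectors, and that the possible hidden matrices cannot be determined by an algorithm.

**Theorem 6.6.** *Let $A$ be on and put $C_0=C([A,0,0])$, so that $C_0\notin\mathcal C$. There is a tiling if and only if some $K\in\mathcal K$ satisfies*
$$\partial_B^e\rho_K^+(\bar x)\subset\mathcal C\quad\text{and}\quad C_0\in\partial_B\rho_K^+(\bar x).$$
*In that case $K$ can be taken in $\mathcal K_{\rm reg}$. Hence, for a given finite rational list and a given rational matrix, the existence of such a set is undecidable.*

*Proof:* Suppose that there is a tiling. Let $\varphi$ be a correction of $S=[A,0,0]$ in $\mathbb R^d\setminus\{0\}$, and put $u=\frac12\langle Sp,p\rangle+\varphi$. Since $|\nabla\varphi(p)|\le|p|^2$, the gradient $\nabla u$ has derivative $S$ at $0$. Also $\partial_B^e\nabla u(0)\subset\mathcal S$. Apply Lemma 6.2(i).

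Conversely, take $x_j\to\bar x$ with $D\rho_K^+(x_j)\to C_0$. Choose $r_j$ so small that the maps $\rho_j$ of Lemma 6.3 converge to the linear map $C_0$. Then $p\mapsto[A,0,0]p$ is an $\mathcal S$-limit, and Lemma 4.2 gives a tiling. ∎

Finally, we show that directional differentiability cannot be strengthened to semismoothness in Theorem 6.4. A locally Lipschitz map $F$ is semismooth at $x$ if
$$F(x')-F(x)-T(x'-x)=o(|x'-x|)\quad\text{for }x'\to x,\ T\in\partial_BF(x').$$

**Proposition 6.7.** *Let $\mathcal T\subset S(d)$ be any finite set of rational matrices with norm at most $3$ and negative determinant. The list $C(\mathcal T)$ guarantees strong stability among the sets $K\in\mathcal K$ with semismooth projector if and only if every continuous selection of the linear maps in $\mathcal T$ is injective. This condition is decidable.*

*Proof:* A continuous selection is linear on each component of the complement of the subspaces $\ker(S-S')$, where $S\ne S'$ lie in $\mathcal T$. These components correspond to the chambers of a rational hyperplane arrangement. So there are finitely many selections, and all are positively homogeneous. They can be listed and tested for injectivity by linear programming.

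Suppose that one selection is not injective. It is the gradient of a piecewise quadratic function $u$ with $u(0)=0$. The projector onto $K_u$ is semialgebraic and Lipschitz, and hence semismooth [4]. By Fact 2.4 and Lemma 6.2, the list does not guarantee strong stability.

Suppose that all selections are injective. Let $\rho_K^+$ be semismooth with $\partial_B\rho_K^+(\bar x)\subset C(\mathcal T)$, and apply Lemma 6.3 with $x_j=\bar x$. By semismoothness, $\bar x$ is an isolated zero of $\psi$, and $F$ is a continuous selection from $\mathcal T$. The rescalings of $\psi$ thus converge to an injective, piecewise linear map whose pieces have negative determinant. So $\psi$ has degree $-1$ at $\bar x$.

Gowda's theorem [7] states that a semismooth map has a local Lipschitz inverse if its local degree is $\pm1$ and equals the sign of the determinant of every element of its B-subderivative. This theorem and Fact 2.3 complete the proof. ∎

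**Remark 6.8.** Proposition 3.19 of [15] asserts that the projector onto every closed convex cone is semismooth. The argument there uses only Euler's identity $\partial_BF(x)x=\{F(x)\}$. That identity holds for $|x|\,g(x/|x|)$ with an arbitrary Lipschitz function $g$ on the sphere, so it yields semismoothness at the apex only. We have not used that proposition.

## 7 Conclusions.

For general convex constraints, no algorithm recognizes the B-subderivatives that guarantee strong stability. This is already so in one fixed dimension, for finite coherently oriented lists, and for sets with the regular boundary condition and a directionally differentiable projector. The same construction shows that the best inverse function theorem based on the B-subderivative alone is not computable. It also shows that no algorithm determines which matrices a null set can add to the B-subderivative of a projector. For lists of the form considered here, semismoothness of the projector reduces the question to a finite test.

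## References

[1] J. M. Ball and R. D. James, Incompatible sets of gradients and metastability, Arch. Ration. Mech. Anal., 218(2015), pp. 1363-1416.

[2] M. Benko and R. T. Rockafellar, Primal-dual stability in local optimality, arXiv:2401.00601.

[3] R. Berger, The undecidability of the domino problem, Mem. Amer. Math. Soc., 66(1966).

[4] J. Bolte, A. Daniilidis and A. Lewis, Tame functions are semismooth, Math. Programming, 117(2009), pp. 5-19.

[5] F. H. Clarke, On the inverse function theorem, Pacific J. Math., 64(1976), pp. 97-102.

[6] H. Gfrerer and J. V. Outrata, Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles, arXiv:2602.05684.

[7] M. S. Gowda, Inverse and implicit function theorems for H-differentiable and semismooth functions, Optim. Methods Softw., 19(2004), pp. 443-461.

[8] A. Guerra and R. Tione, Constancy of the index for gradient mappings, arXiv:2506.03906.

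[9] D. H. Hyers, On the stability of the linear functional equation, Proc. Nat. Acad. Sci. U.S.A., 27(1941), pp. 222-224.

[10] T. Iwaniec, G. C. Verchota and A. L. Vogel, The failure of rank-one connections, Arch. Ration. Mech. Anal., 163(2002), pp. 125-169.

[11] D. Klatte and B. Kummer, Nonsmooth Equations in Optimization, Kluwer, Dordrecht, 2002.

[12] M. Kojima, Strongly stable stationary solutions in nonlinear programs, in Analysis and Computation of Fixed Points, S. M. Robinson, ed., Academic Press, New York, pp. 93-138, 1980.

[13] B. Kummer, Lipschitzian inverse functions, directional derivatives, and applications in $C^{1,1}$ optimization, J. Optim. Theory Appl., 70(1991).

[14] J. Ma and D. Sun, The Aubin property for generalized equations over $C^2$-cone reducible sets, arXiv:2509.14194.

[15] T. Matsumoto, Characterization of strong stability of stationary solutions of nonlinear programs with a finite number of equality constraints and an abstract convex constraint, Research Report B-418, Tokyo Institute of Technology, 2005, revised 2006.

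[16] S. Müller and V. Šverák, Convex integration for Lipschitz mappings and counterexamples to regularity, Ann. of Math., 157(2003), pp. 715-742.

[17] J.-S. Pang, D. Sun and J. Sun, Semismooth homeomorphisms and strong stability of semidefinite and Lorentz complementarity problems, Math. Oper. Res., 28(2003), pp. 39-63.

[18] S. M. Robinson, Normal maps induced by linear transformations, Math. Oper. Res., 17(1992), pp. 691-714.

[19] S. Scholtes, Introduction to Piecewise Differentiable Equations, Springer, New York, 2012.

[20] D. Sun, The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications, Math. Oper. Res., 31(2006), pp. 761-776.

[21] V. Šverák, Rank-one convexity does not imply quasiconvexity, Proc. Roy. Soc. Edinburgh Sect. A, 120(1992), pp. 185-189.

[22] L. Tartar, Compensated compactness and applications to partial differential equations, in Nonlinear Analysis and Mechanics: Heriot-Watt Symposium, Vol. IV, Pitman, London, pp. 136-212, 1979.

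[23] J. Warga, Fat homeomorphisms and unbounded derivate containers, J. Math. Anal. Appl., 81(1981), pp. 545-560.

[24] E. H. Zarantonello, Projections on convex sets in Hilbert space and spectral theory, in Contributions to Nonlinear Functional Analysis, Academic Press, New York, pp. 237-424, 1971.
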